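# Tight Approximation Limits for Personalized Promotions under the DAG-Based Choice Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagabathula, Mitrofanov and Vulcano (2022) represent each customer by a directed acyclic graph (DAG), assign logit probabilities to her undominated products using reachability weights, and select her promotions with a mixed integer linear program (MILP). We determine how well expected revenue under this choice formula can be maximized in polynomial time, assuming P ≠ NP. Let $\kappa$ be the largest weight that one promotion removes from other products, relative to its own weight, and let $\rho$ be the ratio of the highest to the lowest list price. We give an algorithm with approximation factor $\min\{1+\kappa,\rho\}$, which never exceeds the number $n$ of products. Each of these bounds, taken separately, is best possible. The constant $1+\kappa$ cannot be lowered for any fixed $\kappa>0$. The constant $\rho$ cannot be lowered if discounts may be small. The factor $n^{1-\epsilon}$ is unattainable even with equal logit weights and two list prices. These lower bounds hold for DAGs built by the published procedure from at most $2n$ visits to a store whose assortment never changes. For such a store, the problem is solvable exactly in polynomial time when the customer's preference graph has no cycles.

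*Key words:* choice models, promotion optimization, partial orders, hardness of approximation

## 1. Introduction

A retailer with loyalty-card data can offer different discounts to different customers. Jagabathula, Mitrofanov and Vulcano (2022), henceforth JMV, give a complete procedure for doing so. They turn a purchase history into a preference DAG, deleting edges when the history is inconsistent. They predict purchases with a closed-form logit formula on the offered products that no other offered product dominates. They then choose the promoted products by solving an MILP.

It is natural to hope that the last step can be replaced by an efficient algorithm. For choice formulas of this type, an optimal *assortment* can be found in polynomial time (Flores et al. 2019). JMV also observe that promoting a single product captures most of the revenue gain in their data.

Promotions differ from assortments in one respect: a product that is not promoted stays on the shelf. The only way to stop a cheap product from attracting demand is to promote something that dominates it, and that promotion may also dominate profitable products. We show that this tradeoff places exact limits on every efficient replacement for the MILP.

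### 1.1. Summary of results

Besides $\kappa$ and $\rho$, we use JMV's parameter $\Delta$, the largest ratio of the logit weight of a node to that of one of its ancestors. The table lists the approximation factors. All bounds and exponents in the first column are fixed constants, and $\epsilon>0$ is arbitrarily small.

| Class of instances | Attainable in polynomial time | NP-hard |
|---|---|---|
| $\kappa\le\bar\kappa$, with $\bar\kappa>0$ | $1+\bar\kappa$ | $1+\bar\kappa-\epsilon$ |
| $\rho\le\bar\rho$, with $\bar\rho>1$ and arbitrary discounts | $\bar\rho$ | $\bar\rho-\epsilon$ |
| $\Delta\le n^{-\alpha}$, with rational $\alpha\in[0,1)$ | $1+2n^{1-\alpha}$ | $n^{1-\alpha-\epsilon}$ |
| All logit weights equal | $n$ | $n^{1-\epsilon}$ |

The hard DAGs are outputs of JMV's own construction. We also identify what in the data makes hardness possible. If every product was available at every visit and the preference graph has no cycles, an optimal plan can be found in polynomial time. If either condition is dropped, all four lower bounds hold.

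Finally, we quantify the cost of promoting at most one product. There is no loss when a plan is scored by the price of its most likely purchase. Under expected revenue, the worst-case loss is a factor $\Theta(n^2)$.

All results concern the choice formula used in JMV's MILP. They make no claim about the multinomial logit (MNL) model conditioned exactly on the DAG, which that formula approximates.

### 1.2. Related literature

Customer-level DAGs were introduced by Jagabathula and Vulcano (2018) and extended to promotions by JMV. We know of no earlier approximation guarantee or inapproximability result for JMV's promotion problem. Akçay et al. (2026) study choice models conditioned exactly on a partial order, and show that the conditional MNL choice probabilities are #P-hard to compute. Here probabilities are easy to compute, and the difficulty lies in choosing the plan.

The closest work is that of Flores et al. (2019) on the two-stage Luce model of Echenique and Saito (2019), of which JMV's formula is an instance. They solve the assortment problem through maximum-weight antichains and prove that its capacitated version is NP-hard. Our algorithm uses their antichain technique. The new steps are to bound the effect of products that cannot be withdrawn and to show that this bound is optimal.

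Aouad et al. (2018) prove $n^{1-\epsilon}$ hardness for assortment optimization under general distributions over rankings. Our problem involves a single customer and a single logit formula. For regular choice models, revenue-ordered assortments attain the factor $1+\ln\rho$ (Berbeglia and Joret 2020), whereas the limit here is $\rho$.

Our reductions use standard tools. The tradeoff between covering some elements and avoiding others is that of red-blue set cover (Carr et al. 2000), and the use of tuples to amplify a gap follows graph-product arguments such as that of Berman and Schnitger (1992). The specific difficulty is that we cannot choose the attraction weights or the DAG freely: the former are sums over reachability sets, and the latter must come out of JMV's construction.

## 2. Model description

We follow the specification in JMV's online appendix (their Sections A2.1, A6.4, A8, A9 and A11).

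### 2.1. Choice formula and promotion problem

Let $\mathcal N$ be a set of $n$ products. Product $j$ has a full-price node $j^-$ and a promoted node $j^+$, which JMV write as $a_j$ and $a_{j+n}$. For a set $Y$ of products, $Y^+$ and $Y^-$ denote the corresponding sets of nodes.

The customer has a DAG $D$ on these $2n$ nodes that contains every edge $(j^+,j^-)$. Let $\Psi(a)$ be the set of nodes reachable from $a$, including $a$. We say that $a$ *dominates* the other nodes of $\Psi(a)$. Each node has a logit weight $v_a>0$ and a reachability weight
$$w_a=\sum_{b\in\Psi(a)}v_b .$$
We write $w(A)=\sum_{a\in A}w_a$, and similarly for other node quantities. Product $j$ has a list price $r_{j^-}$ and a promoted price $r_{j^+}\in(0,r_{j^-}]$. All data are rational.

A *plan* is a set $Y\subseteq\mathcal N$ of promoted products. It produces the offer set $S(Y)=Y^+\cup(\mathcal N\setminus Y)^-$. The set $H(Y)$ of *heads* consists of the nodes of $S(Y)$ that no node of $S(Y)$ dominates. The customer chooses among the heads and a no-purchase option of weight one, so the expected revenue is
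$$R(Y)=\frac{\sum_{a\in H(Y)}r_aw_a}{1+w(H(Y))}. \tag{1}$$
Let $\mathrm{OPT}=\max_Y R(Y)$. An algorithm attains the factor $\gamma$ if it always returns a plan with $R(Y)\ge \mathrm{OPT}/\gamma$.

### 2.2. DAG construction

JMV build $D$ from a purchase history, starting from the edges $(j^+,j^-)$.

1. Each visit adds weight one to the edge from the purchased node to every other offered node.
2. Each time such an edge joins two promoted nodes or two full-price nodes, its mirror image between the other copies of the same products receives a small fixed positive weight.
3. A minimum-weight set of these edges is deleted to make the graph acyclic.

A history has a *fixed assortment* if every visit offers one copy of every product. It is *cycle-free* if the third phase has nothing to delete.

### 2.3. Instance parameters

Let $H_0=H(\emptyset)$ be the set of heads when nothing is promoted. Define
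$$\kappa=\max_{j}\frac{w\big((H_0\cap\Psi(j^+))\setminus\{j^-\}\big)}{w_{j^+}},\qquad 
\rho=\frac{\max_j r_{j^-}}{\min_j r_{j^-}},\qquad 
\Delta=\max_{a\text{ dominates }b}\frac{v_b}{v_a}.$$
We call $\kappa$ the *displacement ratio*. It is zero when $D$ has no edges between different products. It can exceed one because the reachability sets of different heads may overlap.

Call product $j$ *active* if $j^+$ dominates a node of another product, and let $q$ be the number of active products. If $D$ comes from a history, only purchased products can be active.

## 3. Performance guarantees

All proofs are in the Appendix.

**Proposition 1.** *A polynomial-time algorithm attains the factor $\min\{1+\kappa,\rho\}$. Moreover,*
$$1+\kappa\le\min\{n,\;q+1,\;1+2n\Delta\}.$$

To obtain $1+\kappa$, the algorithm leaves the heads displaced by other products in the denominator of (1), and optimizes the resulting ratio exactly. It therefore takes no credit for removing cheap competitors. It is asymptotically optimal when $n\Delta\to0$, which includes the regime $n^2\Delta\to0$ in which JMV prove their likelihood bounds tight.

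**Proposition 2.** *An optimal plan can be found (a) in polynomial time if $D$ comes from a cycle-free history with a fixed assortment, and (b) in time $2^q$ times a polynomial for every $D$.*

JMV report that customers buy fewer than four distinct brands on average in each category (their Table A2). By part (b), such customers are easy to handle even in a large category.

## 4. Limits of promotion optimization

Throughout this section, $\delta\in(0,1)$ is any fixed rational discount, and every instance has $r_{j^+}=(1-\delta)r_{j^-}$ for all $j$. Each result holds under either one of the following restrictions, with the history supplied as part of the input:

- $D$ comes from a fixed-assortment history of at most $2n$ visits.
- $D$ comes from a cycle-free history.

Our main result shows that, in the worst case, no efficient algorithm can recover any constant part of what Proposition 1 gives up.

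**Proposition 3.** *Fix $\bar\kappa>0$ and $\epsilon\in(0,\bar\kappa)$. It is NP-hard to attain the factor $1+\bar\kappa-\epsilon$ on instances with $\kappa\le\bar\kappa$.*

The constant arises as follows. Nearly worthless products have total weight $\kappa$, in units that make the no-purchase option negligible. Promotions with price one and total weight one can displace all of them. Premium products have negligible weight but add $\kappa$ to the numerator of (1). A plan that displaces the cheap products and preserves the premium ones earns $1+\kappa$. A plan that achieves only one of these goals earns about one. We show that it is NP-hard to tell whether the two goals are compatible.

The next result shows that it is hard even to decide whether promotions are worth offering.

**Proposition 4.** *Fix a rational $\bar\rho$ with $(1-\delta)\bar\rho>1$, and a sufficiently small $\epsilon>0$. On instances with list prices in $\{1,\bar\rho\}$, it is NP-hard to distinguish*
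$$\mathrm{OPT}\le(1+\epsilon)R(\emptyset)\qquad\text{from}\qquad \mathrm{OPT}\ge\big((1-\delta)\bar\rho-\epsilon\big)R(\emptyset).$$

Taking $\delta$ and $\epsilon$ small shows that the factor $\rho$ in Proposition 1 cannot be lowered.

**Proposition 5.** *Fix a rational $\alpha\in[0,1)$ and $\epsilon\in(0,1-\alpha)$. It is NP-hard to attain the factor $n^{1-\alpha-\epsilon}$ on instances with $\Delta\le n^{-\alpha}$ and two list prices. For $\alpha=0$, this holds with all logit weights equal to one.*

Since $q\le n$, the factor $q+1$ cannot be improved to $q^{1-\epsilon}$ either.

## 5. Promoting a single product

JMV also score a plan by the price of its most likely purchase (their Section A9). We take this to be the head of largest weight, with ties broken by a fixed order, and call its price the *modal revenue*. The two objectives give similar results in their data, but behave very differently in the worst case.

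**Proposition 6.** *(a) Some plan that promotes at most one product maximizes the modal revenue.*

*(b) Some plan that promotes at most one product has expected revenue at least $\mathrm{OPT}/n^2$. For every $n=3m+2$ with $m\ge1$, there is an instance with equal logit weights in which every such plan earns at most $126\,\mathrm{OPT}/(n-2)^2$.*

## 6. Conclusions

Unless P = NP, no polynomial-time replacement for JMV's MILP improves the worst-case factors $1+\kappa$ and $\rho$, or the exponent of $n$. Exact optimization is efficient for customers who buy few brands, and for cycle-free customers of a store with a fixed assortment. The hard instances involve customers who buy many brands, and those of Propositions 3 and 5 use large price ratios. The best factor when $\kappa$ and $\rho$ are bounded simultaneously remains open.

## Appendix

## A1. Preliminaries on DAGs

An *antichain* is a set of nodes none of which dominates another. For a set $X$ of nodes, let $\Psi(X)=\bigcup_{a\in X}\Psi(a)$. Let $P$ be the set of promoted nodes that no full-price node dominates. For an antichain $X\subseteq P$, define
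$$Y_X=\{j:j^+\in X\},\qquad H_X=X\cup\big(H_0\setminus\Psi(X)\big).$$

**Lemma A1.** *For every plan $Y$, the set $H(Y)$ consists of the undominated elements of $\mathcal N^-\cup Y^+$. It equals $H_X$, where $X$ is the set of undominated elements of $Y^+\cap P$. In particular, $H(Y_X)=H_X$ for every antichain $X\subseteq P$.*

**Proof of Lemma A1:** The nodes of $\mathcal N^-\cup Y^+$ missing from $S(Y)$ are the nodes $j^-$ with $j\in Y$. Each is dominated by $j^+\in S(Y)$, so the first statement follows by transitivity.

Hence every head lies in $P\cup H_0$, and no full-price node dominates a node of $P\cup H_0$. If a node of $P\cup H_0$ is dominated by some $j^+\in Y^+$, then $j^+\in P$ by transitivity, so that node is also dominated by a node of $X$. Therefore the promoted heads are $X$ and the full-price heads are $H_0\setminus\Psi(X)$. $\square$

The next lemma is the technique of Flores et al. (2019).

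**Lemma A2.** *Given a node set $U$ in a DAG and rationals $x_0$, $x_a$, $y_0>0$ and $y_a\ge0$ for $a\in U$, an antichain $A\subseteq U$ maximizing $(x_0+x(A))/(y_0+y(A))$ can be found in polynomial time.*

**Proof of Lemma A2:** The ratio is at least $\tau$ if and only if $\sum_{a\in A}(x_a-\tau y_a)\ge\tau y_0-x_0$. A maximum-weight antichain can be found in polynomial time (Möhring 1985), after discarding nodes of nonpositive weight. We can therefore bisect on $\tau$. All possible ratios are rationals of polynomial bit length, so polynomially many steps suffice. $\square$

## A2. Technical results

### A2.1. Proofs of the results in Section 3

**Proof of Proposition 1:** Set $u_a=0$ for $a\in H_0$. For $j^+\in P$, set $u_{j^+}=w_{j^+}-w_{j^-}$ if $j^-\in H_0$, and $u_{j^+}=w_{j^+}$ otherwise. These numbers are nonnegative. For antichains $A\subseteq P\cup H_0$, define
$$\underline R(A)=\frac{\sum_{a\in A}r_aw_a}{1+w(H_0)+u(A)},\qquad 
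\overline R(A)=\frac{\sum_{a\in A}r_aw_a}{1+w(A)}.$$
The algorithm maximizes each ratio by Lemma A2. It converts each maximizer $A$ into the plan $Y_X$ with $X=A\cap P$, and returns the better plan. Since $A$ is an antichain, $A\subseteq H_X$.

*The factor $1+\kappa$.* For an antichain $X\subseteq P$, let $e(X)$ be the total reachability weight of the nodes $i^-\in H_0\cap\Psi(X)$ with $i^+\notin X$. Each such node lies in $(H_0\cap\Psi(j^+))\setminus\{j^-\}$ for some $j^+\in X$. Thus
$$w(H_0)+u(X)=w(H_X)+e(X),\qquad 0\le e(X)\le\kappa\,w(X). \tag{A1}$$
The lower bound on $e(X)$ gives $R(Y_X)\ge\underline R(A)$ whenever $X=A\cap P$. The upper bound gives $\underline R(H_X)\ge R(Y_X)/(1+\kappa)$ for every $X$. By Lemma A1, the optimal head set has the form $H_X$. Hence the first plan earns at least $\mathrm{OPT}/(1+\kappa)$.

*The factor $\rho$.* If $A$ maximizes $\overline R$, then $\overline R(A)\ge\mathrm{OPT}$ by Lemma A1. The nodes of $H_X\setminus A$ are full-price nodes, so $R(Y_X)$ is a weighted average of $\overline R(A)$ and some list prices. Since $\mathrm{OPT}\le\max_jr_{j^-}$, we obtain
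$$R(Y_X)\ge\min\{\mathrm{OPT},\min_jr_{j^-}\}\ge\mathrm{OPT}/\rho .$$

*Bounds on $\kappa$.* Fix $j$ and let $F=(H_0\cap\Psi(j^+))\setminus\{j^-\}$. This set has at most $n-1$ nodes, each of weight at most $w_{j^+}$. So $\kappa\le n-1$.

If $F\neq\emptyset$, then $j$ is active, and at most $q-1$ nodes of $F$ belong to active products. The other nodes of $F$ have $w_b=v_b$, so their weights sum to at most $w_{j^+}$. So $\kappa\le q$.

Finally, we have $v(F)\le n\Delta v_{j^+}$, $w(F)\le(1+2n\Delta)v(F)$ and $w_{j^+}\ge v_{j^+}+v(F)$. Hence
$$\frac{w(F)}{w_{j^+}}\le(1+2n\Delta)\frac{n\Delta}{1+n\Delta}\le2n\Delta.\qquad\square$$

**Proof of Proposition 2:** (a) Suppose $j$ was purchased at some visit. The purchased copy has an edge to a copy of every other product, and none of these edges is deleted. So $j^+$ dominates every full-price node. If $j$ was never purchased, then $\Psi(j^+)=\{j^+,j^-\}$.

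Let $H_X$ be an optimal head set. If $X$ contains no node of a purchased product, then $e(X)=0$ in (A1), and the maximizer of $\underline R$ yields an optimal plan. Otherwise $X$ contains some $j^+$ with $j$ purchased. Every antichain $X'\subseteq P$ containing this node has $H_{X'}=X'$, and so $R(Y_{X'})=\overline R(X')$. For each candidate $j^+$, we find the best such antichain by applying Lemma A2 to the nodes of $P$ incomparable with $j^+$. The best of all the resulting plans is optimal.

(b) Enumerate the promotion status of the active products. Inactive products dominate no other product. So the heads among active products are now fixed, and each inactive product's contribution to (1) depends only on its own status. Promoting it does not decrease its contribution to the denominator, because any node dominating $j^+$ also dominates $j^-$, and $w_{j^+}>w_{j^-}$. Lemma A2, applied to a DAG without edges, finds the best completion. $\square$

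### A2.2. A family of customers

The hard instances share one construction. Its input consists of integers $s,t\ge1$ and nonempty finite sets $C$ of *options*, $E$ of *tasks* and $K$ of *tokens*. Each option $c$ has a set of tasks $E_c\subsetneq E$ and a set of tokens $K_c\subseteq K$. An option with $E_c=K_c=\emptyset$ is *null*.

There are three kinds of products: the options $C$, the *basic* products $B=E\times\{1,\dots,s\}$, and the *premium* products $G=K^t$. Option $c$ *covers* the tasks in $E_c$ and their basic products. It *blocks* every premium product that has a coordinate in $K_c$.

Let $\Gamma$ be the directed graph on products with the following edges, for $b\in B$, $c\in C$ and $g\in G$:

- $b\to c$ if $c$ does not cover $b$;
- $b\to g$ always;
- $c\to g$ if $c$ blocks $g$.

The DAG $D$ has the following edges:

1. $(j^+,j^-)$ for every product $j$.
2. $(i^+,j^+)$ and $(i^-,j^-)$ for every edge $i\to j$ of $\Gamma$.
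3. $(b^+,j^-)$ for every $b\in B$ and every product $j$.
4. $(c^+,j^-)$ for every $c\in C$ and every product $j$, except the basic products that $c$ does not cover.

Assign the levels
$$\ell(b^+)=0,\quad\ell(c^+)=1,\quad\ell(g^+)=\ell(b^-)=2,\quad\ell(c^-)=3,\quad\ell(g^-)=4. \tag{A2}$$
Every edge increases the level, so $D$ is acyclic. Note that (1), $\kappa$ and $\Delta$ depend on a DAG only through its reachability relation.

**Lemma A3.** *The procedure of Section 2.2 produces the reachability relation of $D$ from a fixed-assortment history of at most $2n$ visits, and also from a cycle-free history. Both histories can be constructed in polynomial time.*

**Proof of Lemma A3:** In the first history, every visit offers all products.

- Each $b\in B$ is purchased at two visits. At both, the promoted products are $b$ and its out-neighbors in $\Gamma$.
- Each $c\in C$ is purchased at one visit. There the promoted products are $c$, its out-neighbors in $\Gamma$, and the basic products that it does not cover.

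The first two phases create all edges of type 2. Each edge of type 3 or 4 is either created or implied by edges of types 1 and 2. The only edges created that are not in $D$ are $(c^+,b^+)$ and $(c^-,b^-)$, for pairs in which $c$ does not cover $b$.

Each of these extra edges forms a 2-cycle with an edge of twice its weight, and these 2-cycles are edge-disjoint. Any valid deletion removes an edge from each of them. Deleting exactly the extra edges leaves a subgraph of $D$, which is acyclic. This is therefore the unique minimum-weight deletion.

For the second history, use one visit for each edge $(a,a')$ of $D$ between different products. It offers only $a$ and $a'$, and the customer buys $a$. All mirror edges already belong to $D$, so the procedure returns $D$ with no deletion. $\square$

For a plan $Y$, let $\theta(Y)$ be the fraction of tasks covered by the options in $Y$. The fraction of premium products blocked by no option in $Y$ is
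$$\phi(Y)=\Big(1-\frac{|\bigcup_{c\in Y\cap C}K_c|}{|K|}\Big)^t. \tag{A3}$$

**Lemma A4.** *The DAG $D$ has the following properties.*

*(i) $H_0=B^-$.*

*(ii) If $Y$ contains a basic product, then $H(Y)\subseteq B^+\cup C^+$.*

*(iii) Otherwise, $H(Y)$ consists of $(Y\cap C)^+$, the full-price nodes of the basic products not covered by $Y\cap C$, and the promoted nodes of the premium products in $Y$ not blocked by $Y\cap C$.*

*(iv) $\Psi(b^-)$ contains only full-price nodes, and $\Psi(g^+)=\{g^+,g^-\}$. The promoted nodes in $\Psi(c^+)$ are $c^+$ and those of the premium products that $c$ blocks. If $z$ is null, then $z^-$ belongs to every $\Psi(b^-)$ and every $\Psi(c^+)$.*

**Proof of Lemma A4:** No edge leads from a full-price node to a promoted node or to a node of $B^-$. Every $g^-$ is dominated by a node of $B^-$, and so is every $c^-$, because $E_c\ne E$. This proves (i).

A node $b^+$ dominates all full-price nodes and all of $G^+$, which proves (ii).

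Outside $B^+$, no node dominates $c^+$. The only nodes outside $B^+$ that dominate $b^-$ or $g^+$ are the promoted nodes of the options that cover $b$ or block $g$. Lemma A1 now gives (iii). Part (iv) follows directly from the list of edges. $\square$

### A2.3. Proofs of the results in Section 4

We use three published results. Each states that it is NP-hard to distinguish a "yes" case from a "no" case.

**Label cover** (Arora et al. 1998, Raz 1998). For every $\eta>0$ there is an integer $L$ for which the following problem is hard. The input is a bipartite graph with edge set $E$, and a set $\Pi_e\subseteq\{1,\dots,L\}^2$ of permitted label pairs for each edge. In the yes case, some labeling of the vertices satisfies all edges. In the no case, every labeling satisfies at most $\eta|E|$ edges.

**Set cover** (Bellare et al. 1993). Fix any constant $\gamma>1$. The input is a family of sets with union $E$, and an integer $k\ge1$. In the yes case, there is a cover of size at most $k$. In the no case, every cover has size greater than $\gamma k$.

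**Independent set** (Håstad 1999, Zuckerman 2007). Fix any $\eta\in(0,1/2)$. The input is a graph on $N$ vertices. In the yes case, it has an independent set of size at least $N^{1-\eta}$. In the no case, every independent set has size at most $N^\eta$.

In each reduction we specify one price per product, and the discount $\delta$ determines the other. Lemma A3 supplies the histories. Since $R(Y)$ is computable in polynomial time, any algorithm whose factor is smaller than the ratio between the two cases distinguishes them.

**Proof of Proposition 3:** Fix a rational $\kappa_0\in(\bar\kappa-\epsilon,\bar\kappa)$ and a large integer $m\ge4$ with $\kappa_0+1/m\le\bar\kappa$. Take a label cover instance with $\eta=m^{-7}$. By adding unused labels and taking disjoint copies, we may assume that $m$ divides $L$ and that $|E|\ge m$.

The tasks are the edges. The tokens are the triples $(e,x,\lambda)$, where $x$ is an endpoint of edge $e$ and $\lambda$ is a label. For each edge $e=xy$ and each $(\lambda,\lambda')\in\Pi_e$, there is an option that covers only $e$. Its tokens are all triples of the form $(\cdot,x,\lambda)$ or $(\cdot,y,\lambda')$. We add one null option $z$, and set $t=L/m$ and $s=\lfloor\kappa_0\rfloor+1$. Since $s$ and $t$ are constants, the construction has polynomial size.

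**Claim:** *In the yes case, some set $Y$ of $|E|$ options has $\theta(Y)=1$ and $\phi(Y)\ge1-1/m$. In the no case, every plan has $\theta(Y)\le3/m$ or $\phi(Y)\le1/m$.*

*Proof.* Let $\Lambda_x$ be the set of labels that the options in $Y$ assign to vertex $x$, and let
$$\mu=\frac1{2|E|}\sum_{xy\in E}\big(|\Lambda_x|+|\Lambda_y|\big).$$
By (A3), $\phi(Y)=(1-\mu/L)^t$. In the yes case, choose for each edge the option that agrees with a satisfying labeling. Then $\theta(Y)=1$ and $\mu=1$, so $\phi(Y)\ge1-t/L=1-1/m$.

Now consider the no case. If $\mu>m^2$, then $\phi(Y)\le e^{-\mu/m}\le1/m$. Otherwise, by Markov's inequality, at most a fraction $2/m$ of the edges have $|\Lambda_x|+|\Lambda_y|>m^3$. Give each vertex $x$ an independent uniform label from $\Lambda_x$, or any label if $\Lambda_x$ is empty. Every covered edge outside that fraction is satisfied with probability at least $m^{-6}$. Hence $(\theta(Y)-2/m)\,m^{-6}\le m^{-7}$, which gives $\theta(Y)\le3/m$. This proves the claim.

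*Weights.* Let $\xi=1/(ms)$. Set
$$v_{z^-}=\kappa_0/s,\qquad v_{c^+}=1-\kappa_0/s\ \ (c\in C),\qquad v_{b^+}=|E|\ \ (b\in B),$$
and give every other node the weight $\xi/(2n)$. By Lemma A4(iv),
$$\kappa_0/s\le w_{b^-}\le\kappa_0/s+\xi,\qquad 1\le w_{c^+}\le1+\xi,\qquad w(G^+)\le\xi .$$
The full-price nodes of the basic products of one task thus have total weight between $\kappa_0$ and $\kappa_0+1/m$. A node $c^+$ dominates those of at most one task. A node $b^+$ dominates those of $|E|$ tasks and has weight at least $|E|$. A node $g^+$ dominates none. Therefore $\kappa\le\kappa_0+1/m\le\bar\kappa$.

*Prices.* Set $r_{b^-}=1/m$ and $r_{c^+}=1$. Give all premium products the same price, chosen so that $\sum_{g\in G}r_{g^+}w_{g^+}=\kappa_0|E|$.

*Yes case.* Promote the options from the claim and all premium products. By Lemma A4(iii), and since $|E|\ge m$,
$$\mathrm{OPT}\ge\frac{|E|+(1-1/m)\kappa_0|E|}{1+(1+\xi)|E|+\xi}\ge(1+\kappa_0)\frac{1-1/m}{1+3/m}. \tag{A4}$$

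*No case.* A plan containing a basic product earns at most one, by Lemma A4(ii). For any other plan $Y$, let $W_C$ and $W_B$ be the total weights of its heads in $C^+$ and $B^-$. Each option covers at most one task, so
$$W_C\ge\theta(Y)|E|,\qquad W_B\ge(1-\theta(Y))\kappa_0|E| .$$
In particular, $W_C+W_B\ge\min\{1,\kappa_0\}|E|$. Basic products contribute at most $1/m$ to the revenue, so
$$R(Y)\le\frac1m+\frac{W_C+\phi(Y)\kappa_0|E|}{W_C+W_B}.$$
If $\theta(Y)\le3/m$, the last fraction is at most $1/(1-3/m)$. If $\phi(Y)\le1/m$, it is at most $1+\max\{1,\kappa_0\}/m$. By the claim, $\mathrm{OPT}\le1+O(1/m)$, with a constant that depends only on $\kappa_0$.

The ratio of (A4) to this bound tends to $1+\kappa_0$ as $m$ grows. It therefore exceeds $1+\bar\kappa-\epsilon$ for some fixed $m$. $\square$

**Proof of Proposition 4:** Let $p=(1-\delta)\bar\rho$ and fix a large integer $m$. Take a set cover instance with $\gamma=m^2$. We may assume that no set equals $E$ and that $|E|>m^2$, since otherwise the no case is impossible.

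The tasks are the elements of $E$. The options are the given sets and one null option $z$. There is one token, which no option uses, and $s=t=1$. So there is a single premium product $g$, and no option blocks it. Its list price is $\bar\rho$, and all other list prices are one.

Set $v_{z^-}=1$ and $v_{g^+}=mk$, and give every other node the weight $1/(2n)$. By Lemma A4(iv), all weights $w_{b^-}$ and $w_{c^+}$ lie in $[1,2]$, and $mk\le w_{g^+}\le mk+1$. By Lemma A4(i), $1-1/m^2\le R(\emptyset)\le1$.

*Yes case.* Promoting $g$ and a cover of size at most $k$ earns at least
$$\frac{p\,mk}{1+2k+mk}\ge\frac{p\,m}{m+3}.$$

*No case.* A plan containing a basic product earns at most one. Under any other plan, the promoted sets together with one set for each uncovered task form a cover. So there are at least $m^2k$ heads in $C^+\cup B^-$, and
$$R(Y)\le1+\frac{p(mk+1)}{m^2k}\le1+\frac{2p}{m}.$$
Taking $m$ large completes the proof. $\square$

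**Proof of Proposition 5:** Fix an integer $t>8/\epsilon$. Take an independent set instance with $\eta=1/t$, edge set $E$, and a large number $N$ of vertices. We may assume that $E\neq\emptyset$ and that no vertex meets every edge, since otherwise the no case is impossible. Let $M=N^t$.

The tasks are the edges and the tokens are the vertices. Each vertex gives an option that covers its incident edges and uses its own token. We add $M$ null options and set $s=M$. Then $|G|=M$ and $n=N+(|E|+2)M$, so $N^t\le n\le N^{t+2}$.

*Weights.* Let $d=1/\lceil n^\alpha\rceil$ and $v_a=d^{\,\ell(a)-1}$, with the levels in (A2). Then $\Delta\le d\le n^{-\alpha}$, and all logit weights equal one if $\alpha=0$. Put $\omega=Md$. For large $N$,
$$1\le\frac{n^{1-\alpha}}{2N^2}\le\omega\le M. \tag{A5}$$
We need four estimates.

- Every option has $w_{c^+}\le1+2nd\le3N^2\omega$.
- An option that covers a task has $w_{c^+}\ge Md=\omega$.
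- The null options give $w_{b^-}\ge Md^2$. So the full-price nodes of the basic products of one task have total weight at least $\omega^2$.
- The premium products satisfy $w(G^+)\le2Md=2\omega$.

*Prices.* Options and basic products have list price one. Premium products have a common price, chosen so that $\sum_{g\in G}r_{g^+}w_{g^+}=\omega^2$.

*Yes case.* Let $I$ be an independent set of size at least $N^{1-1/t}$. Promote all premium products and the options of the vertices outside $I$. All tasks are covered, and $\phi=(|I|/N)^t\ge1/N$. Hence
$$\mathrm{OPT}\ge\frac{\omega^2/N}{1+3N^3\omega+2\omega}\ge\frac{\omega}{6N^4}.$$

*No case.* Non-premium products contribute at most one to the revenue of any plan. We bound the premium contribution in three cases.

- If the plan contains a basic product, the contribution is zero.
- If it contains none and leaves a task uncovered, the contribution is at most $\omega^2/\omega^2=1$.
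- If it contains none and covers all tasks, the unpromoted vertices form an independent set, so $\phi\le N/M$. Some head has weight at least $\omega$. The contribution is then at most $\omega N/M\le N$.

Thus $\mathrm{OPT}\le2N$. By (A5) and $N\le n^{1/t}$, the ratio between the two cases is at least
$$\frac{\omega}{12N^5}\ge\frac{n^{1-\alpha-7/t}}{24},$$
which exceeds $n^{1-\alpha-\epsilon}$ for large $N$. $\square$

### A2.4. Proof of the result in Section 5

**Proof of Proposition 6:** (a) Let $a$ be the most likely purchase under a plan $Y$. Put $Y'=\{j\}$ if $a=j^+$, and $Y'=\emptyset$ if $a$ is a full-price node. Since $Y'\subseteq Y$, Lemma A1 shows that $a\in H(Y')$. It also shows that every other $b\in H(Y')$ either belongs to $H(Y)$ or is dominated by some $h\in H(Y)$. In the first case $b$ already lost to $a$. In the second, $w_b<w_h\le w_a$. So $Y'$ has the same modal revenue as $Y$.

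(b) Let $H$ be an optimal head set, and let $a\in H$ maximize $r_aw_a$. Since $|H|\le n$ and $u\ge0$, the proof of Proposition 1 gives
$$\underline R(\{a\})\ge\frac{\underline R(H)}{n}\ge\frac{\mathrm{OPT}}{n(1+\kappa)}\ge\frac{\mathrm{OPT}}{n^2}.$$
The plan associated with $\{a\}$ promotes at most one product and earns at least $\underline R(\{a\})$.

For the example, apply Section A2.2 with two tasks and two options, each covering a different task. Use $m$ tokens that no option uses, with $s=m$ and $t=1$. Then $n=3m+2$. Let all logit weights equal one, so that
$$w_{g^+}=2,\qquad w_{b^-}=m+2,\qquad w_{c^+}=2m+3 .$$
Set $r_{g^+}=m^2$ and let the list prices of all other products equal one.

Promoting both options and all premium products earns at least $2m^3/(6m+7)\ge m^2/7$. A plan that promotes no premium product earns at most one. A plan that promotes just one premium product leaves all $2m$ basic products as heads, and earns at most $1+2m^2/(2m(m+2))\le2$. The ratio is at least $m^2/14=(n-2)^2/126$. $\square$
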